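# O-D matrix estimation under road pricing: how many links have to be counted?

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a road authority that estimates a fixed origin-destination (O-D) matrix from link counts and may change the tolls between two counts. Users follow Wardrop's principle, every elementary path is a route, and every link can carry a high toll. Suppose that the two-way roads form a 2-connected graph on the $n$ nodes. Then one station, counting both directions of any one of these roads, recovers the whole matrix from $n(n-1)/2$ toll patterns. This number is optimal, and only an upper bound on the travel times has to be known. If the link costs are known and strictly increasing, one direction of the road is enough, provided that the demands leaving its initial node are positive. For arbitrary strongly connected networks without congestion, we determine exactly what a given set of counters reveals.

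**Keywords** Road pricing · O-D matrix estimation · Counter location · Identifiability · Bilevel programming · Partial calmness

## 1 Introduction

In this paper, we connect the two problems treated by Dempe and Zemkoho (2012), namely bilevel road pricing and the estimation of the O-D matrix. In their work, information runs in one direction: the matrix is estimated from a target matrix and from the flows on some links, and it then serves as data for the pricing problem. However, an authority that sets tolls also decides who passes its counters. We ask how many links such an authority has to count. For a large class of networks, the answer turns out to be two without congestion and one with congestion, whatever the size of the network.

We first describe the model, and then discuss earlier work and our results.

Let $\mathscr G=(\mathscr N,\mathscr A)$ be a strongly connected network with $n$ nodes and $\alpha$ links, without loops or parallel links. A *pair* $w=(r,s)$ consists of two distinct nodes, and its set of routes $\mathscr P_w$ contains all elementary paths from $r$ to $s$. The demand $d=[d_w]\ge0$ vanishes outside a known set $\mathscr W$ of $\omega$ pairs. Unless stated otherwise, $\mathscr W$ contains all pairs. We write $\chi(P)\in\mathbb R^\alpha$ for the incidence vector of a path $P$, $P[u,u']$ for its subpath from $u$ to $u'$, and $e^a$ for the unit vector of link $a$. We assume that the route capacities of Dempe and Zemkoho (2012) are too large to bind. The set of feasible link flows is then

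$$V(d)=\sum_w d_w\operatorname{co}\{\chi(P)\mid P\in\mathscr P_w\}.\tag{1.1}$$

Link $b$ costs $t_b(v_b)+\tau_b$, where $t_b$ is continuous, positive and nondecreasing, and the toll $\tau_b\ge0$ is chosen freely. By Beckmann et al. (1956), the Wardrop equilibria are the solutions of

$$\text{minimize}\quad f(v,\tau)=\sum_{b\in\mathscr A}\int_0^{v_b}t_b(\sigma)\,d\sigma+\tau^\top v\quad\text{subject to}\quad v\in V(d).\tag{1.2}$$

We denote the solution set by $S(\tau,d)$ and the optimal value by $\varphi(\tau,d)$. Throughout, $T$ is a number such that

$$\sum_{b\in\mathscr A}t_b(v_b)\le T\quad\text{for all }v\in V(d).\tag{1.3}$$

For example, $T=\sum_b t_b(\|d\|_1)$ will do.

Let $\mathscr C\subseteq\mathscr A$ be the set of counted links. In an *experiment*, the authority chooses $\tau$ and observes $(v_a)_{a\in\mathscr C}$ for some $v\in S(\tau,d)$. The demand is the same in all experiments. A link *covers* a pair if it lies on some route of that pair. A *road* is a pair of opposite links. We call $\mathscr G$ *two-way 2-connected* if $n\ge3$ and the roads form a 2-connected undirected graph on $\mathscr N$. Additional one-way links are allowed.

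Three approaches have been taken to the lack of information in link counts.

*The location of counters* is studied by Yang and Zhou (1998) and in the works surveyed by Gentili and Mirchandani (2012). Its basic principle is the O-D covering rule: some trips of every pair should pass a counter. If the routing is fixed, the counts give at most $|\mathscr C|$ linear equations, so identifying an arbitrary demand takes at least $\omega$ counters.

*The use of fluctuations* goes back to Vardi (1996). Independent Poisson demands on fixed routes are identifiable if different pairs pass different nonempty sets of counters. This condition still requires a number of counters that grows with $\omega$.

*The deliberate change of routes* is the closest to our work. It was proposed for Internet traffic by Nucci et al. (2004) and Soule et al. (2007), who measure loads throughout the network and search heuristically for link weights that give a system of full rank. The idea of rerouting in order to identify is theirs. Toll experiments on Wardrop equilibria are used by Bhaskar et al. (2019), with known demands, unknown costs and all links observed. To our knowledge, the number of counters needed under rerouting has not been determined.

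In Sect. 2, we recover the matrix of any two-way 2-connected network from the two counters of one arbitrary road, with the least possible number of experiments. In Sect. 3, we treat arbitrary networks and counter sets. There, after trips are split at nodes that they cannot avoid, covering is sufficient for identification, and it is also necessary if the costs are constant. In Sect. 4, we show that it is not necessary under congestion: with known strictly increasing costs and positive demands, one counter on a road of a two-way 2-connected network determines the whole matrix.

## 2 The cordon approach

Given link weights $\ell\ge0$, a route is *$\ell$-shortest* if its weight $\ell(P)=\ell^\top\chi(P)$ is minimal among the routes of its pair.

**Lemma 2.1** (High tolls dictate the routes) *Let $\ell\ge0$ be integral, $K>T$ and $\tau=K\ell$. Let $v\in V(d)$ be given by route flows that put a total amount $m$ on routes which are not $\ell$-shortest. Then*

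$$f(v,\tau)-\varphi(\tau,d)\ge(K-T)m.$$

*In particular, an equilibrium uses only $\ell$-shortest routes.*

*Proof* Move the amount $m$ to $\ell$-shortest routes, and call the new flow $v'$. The toll term falls by at least $Km$. Since $|v'_b-v_b|\le m$ for every $b$, convexity and (1.3) show that the sum of integrals rises by at most $\sum_bt_b(v'_b)(v'_b-v_b)\le Tm$. □

Now let $\mathscr G$ be two-way 2-connected. Place a counting station on any road, with links $a=(x,y)$ and $\bar a=(y,x)$. By the $st$-numbering theorem of Lempel et al. (1967), the nodes can be numbered $1,\dots,n$ so that $x=1$, $y=n$, and every other node is joined by roads to a lower and to a higher node. In particular, $\{1,2\}$ and $\{n-1,n\}$ are roads. Hence:

(M) *From every node there is a descending path to $1$ and an ascending path to $n$, both along roads other than the counted one.*

This use of the numbering is familiar from Itai and Rodeh (1988).

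For $1\le i<j\le n$, let $h(u)$ equal $0$ for $u\le i$, $1$ for $i<u<j$, and $2$ for $u\ge j$. Define

$$\ell^{ij}_a=\ell^{ij}_{\bar a}=1,\qquad \ell^{ij}_{(u,u')}=|h(u)-h(u')|\quad\text{for all other links}.\tag{2.1}$$

Thus $K\ell^{ij}$ charges $K$ for crossing a cordon around $\{1,\dots,i\}$ and $K$ for crossing a cordon around $\{j,\dots,n\}$. The counted road crosses both cordons for the price of one.

**Theorem 2.1** (Recovery from one counting station) *Let $\mathscr G$ be two-way 2-connected and $K>T$. For all $i<j$ and every $v\in S(K\ell^{ij},d)$,*

$$v_a=\sum_{r\le i,\ s\ge j}d_{rs},\qquad v_{\bar a}=\sum_{r\le i,\ s\ge j}d_{sr}.\tag{2.2}$$

*The experiments $K\ell^{ij}$ with $(i,j)\in\mathscr W$ or $(j,i)\in\mathscr W$ determine $d$.*

*Proof* Fix a pair $(r,s)$. An elementary path cannot contain both $a$ and $\bar a$. By (2.1), the weight of a route from $r$ to $s$ is therefore at least

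$$\begin{cases}|h(r)-h(s)|&\text{if it avoids }a\text{ and }\bar a,\\ 3+h(r)-h(s)&\text{if it contains }a,\\ 3-h(r)+h(s)&\text{if it contains }\bar a.\end{cases}\tag{2.3}$$

The paths in (M) join a node $u$ to $1$ with weight $h(u)$ and to $n$ with weight $2-h(u)$, in either direction. The following cases are exhaustive.

- If $h(r)=0$ and $h(s)=2$, these paths and $a$ form a route of weight $1$. By (2.3), every route avoiding $a$ has weight at least $2$.
- If $h(r)=2$ and $h(s)=0$, then by symmetry every shortest route contains $\bar a$, and so avoids $a$.
- If $h(r),h(s)\le1$, there is a walk through $1$ of weight $h(r)+h(s)<3+h(r)-h(s)$.
- If $h(r),h(s)\ge1$, there is a walk through $n$ of weight $4-h(r)-h(s)<3+h(r)-h(s)$.

So all shortest routes contain $a$ in the first case, and none does in the other cases. Lemma 2.1 gives the first equality in (2.2), and the second is symmetric.

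The first sum in (2.2) consists of $d_{ij}$ and of entries $d_{rs}$ with $s-r>j-i$. The second sum has the same structure. Hence all entries indexed by $\mathscr W$ are obtained by downward induction on $j-i$. □

When $\mathscr W$ contains all pairs, the inversion is explicit. Let $\hat v_{ij}$ be the count on $a$ under $K\ell^{ij}$, and let it be zero if $i=0$ or $j=n+1$. Then

$$d_{ij}=\hat v_{ij}-\hat v_{i-1,j}-\hat v_{i,j+1}+\hat v_{i-1,j+1},\tag{2.4}$$

and $d_{ji}$ is obtained from the counts on $\bar a$ in the same way. Counting errors of size at most $\varepsilon$ thus cause errors of at most $4\varepsilon$, for every $n$.

If $\mathscr W$ is closed under reversal of pairs, Theorem 2.1 uses $\omega/2$ experiments. Next, we show that neither adaptivity nor knowledge of the costs reduces this number.

**Theorem 2.2** (Lower bound on the number of experiments) *Let the link costs be known, and either all constant or all strictly increasing. Let $X$ be a $\rho$-dimensional closed cube of demand vectors. Suppose that a deterministic procedure identifies every $d\in X$ from $k$ experiments, each of which may depend on the earlier counts. Then $k|\mathscr C|\ge\rho$.*

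*Proof* For fixed $\tau$, the equilibrium can be chosen continuously in $d$. With constant costs, fix one cheapest route for each pair. With strictly increasing costs, the solution of (1.2) is unique, and it is continuous because the compact set (1.1) depends continuously on $d$.

We use the following theorem (Hurewicz and Wallman 1941, Theorem VI 7): a continuous map from a nonempty compact metric space $Y$ to $\mathbb R^c$ has a nonempty fibre of topological dimension at least $\dim Y-c$.

Applied to the counts of the first experiment, it gives a compact set $X_1\subseteq X$ of dimension at least $\rho-|\mathscr C|$ on which these counts are constant. The second toll vector is then the same for all $d\in X_1$, so the argument can be repeated. We obtain a set $X_k$ of dimension at least $\rho-k|\mathscr C|$ on which all counts agree. This set must be a single point. □

We close this section with the consequence for the bilevel estimation problem of Dempe and Zemkoho (2012, Sect. 4). Let $\tau^1,\dots,\tau^k$ be the experiments of Theorem 2.1. For $\mathbf v=(v^1,\dots,v^k)$, let $\mathbf v_{\mathscr C}$ collect the $2k$ counts. The problem becomes

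$$\text{minimize}\quad F(d,\mathbf v_{\mathscr C})\quad\text{subject to}\quad d\in D,\quad v^l\in S(\tau^l,d),\ l=1,\dots,k.\tag{2.5}$$

Their optimality conditions assume the partial calmness of Ye and Zhu (1995), which is restrictive in general (Mehlitz et al. 2021). For (2.5), it holds at every global solution.

**Corollary 2.1** (One level reformulation and partial calmness) *In the setting of Theorem 2.1, let (1.3) hold for all $d\in D$, and let $M$ be the injective linear map given by (2.2). Then the optimal demands of (2.5) are the minimizers of $F(d,Md)$ over $D$. Suppose moreover that $F$ is $L$-Lipschitz in the counts with respect to the $1$-norm, and let $\mu\ge2L/(K-T)$. Then every global solution of (2.5) minimizes*

$$F(d,\mathbf v_{\mathscr C})+\mu\sum_{l=1}^k\big(f(v^l,\tau^l)-\varphi(\tau^l,d)\big)$$

*subject to $d\in D$ and $v^l\in V(d)$, $l=1,\dots,k$.*

*Proof* The first claim is Theorem 2.1. For $v^l\in V(d)$, let $m_l$ be as in Lemma 2.1. By the proof of Theorem 2.1, each of the two counts of $v^l$ differs from the corresponding entry of $Md$ by at most $m_l$. Hence $F(d,\mathbf v_{\mathscr C})\ge F(d,Md)-2L\sum_lm_l$. By Lemma 2.1, the penalized objective is at least $F(d,Md)$. □

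In particular, if $D$ is convex, the least squares fit of the counts is a strictly convex problem in $d$, even without a target matrix.

## 3 Identifiability conditions

We now let $\mathscr G$ be any strongly connected network. A node $u\notin\{r,s\}$ is *unavoidable* for $(r,s)$ if it lies on every route of this pair. A pair without unavoidable nodes is *prime*. The following lemma is a standard property of dominators; we include the proof for completeness.

**Lemma 3.1** (Splitting of trips) *Let $u_1,\dots,u_k$ be the unavoidable nodes of $(r,s)$, in their order on some route $P$, and put $u_0=r$, $u_{k+1}=s$. Then the pairs $(u_i,u_{i+1})$ are prime, and the routes of $(r,s)$ are exactly the concatenations of routes $R_i$ of these pairs.*

*Proof* A walk from $u_i$ to $u_j$ with $j\ge i+2$ visits all of $u_{i+1},\dots,u_{j-1}$. Otherwise, together with $P[r,u_i]$ and $P[u_j,s]$, it would bypass an unavoidable node. This has three consequences.

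First, every route of $(r,s)$ visits the nodes $u_i$ in order. Second, no $u_m$ is an interior node of $R_i$: consider $R_i[u_i,u_m]$ if $m>i+1$, and $R_i[u_m,u_{i+1}]$ if $m<i$. Third, $R_i$ and $R_j$ with $i<j$ share no interior node $z$, since $R_i[u_i,z]$ followed by $R_j[z,u_{j+1}]$ would avoid $u_{i+1}$.

This proves the description of the routes. An unavoidable node of $(u_i,u_{i+1})$ would be unavoidable for $(r,s)$, which the second consequence excludes. □

Replace each trip by its prime pieces, and call the result the *reduced demand* $d^*$. By (1.1) and Lemma 3.1,

$$V(d)=V(d^*),\qquad S(\tau,d)=S(\tau,d^*)\quad\text{for all }\tau.\tag{3.1}$$

So counts can reveal at most $d^*$. In a two-way 2-connected network, all pairs are prime and $d^*=d$.

The next lemma says that a link covering a prime pair lies on one of two parallel routes, or on the bridge of a Wheatstone network. It resembles the embedding results of Duffin (1965) and Milchtaich (2006), but here the network is directed and the link is prescribed.

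**Lemma 3.2** (Position of a counted link) *Let $(r,s)$ be a prime pair that has at least two routes and is covered by $a=(x,y)$. Then there is a route $P$ through $a$ for which one of the following holds.*

(I) *There is another route $B$ sharing no interior node with $P$.*

(II) *There are node-disjoint paths $B_1$ from $r$ to $q$ and $B_2$ from $p$ to $s$, with no interior node on $P$, where $p\in P[r,x]\setminus\{r\}$ and $q\in P[y,s]\setminus\{s\}$.*

*Proof* If $(r,s)$ is a link, (I) is immediate. Otherwise, Menger's theorem gives routes $Q_1,Q_2$ without a common interior node. Let $P$ be a route through $a$.

*Step 1.* We arrange that there is a path $B_1$ from $r$ to a node $q\in P[y,s]$ with no interior node on $P$. If $x=r$, take $B_1=a$. Otherwise, cut $Q_1$ and $Q_2$ at their first node in $P[x,s]$. Let $z$ be the last node of $P[r,x]$ on one of these initial segments, say on that of $Q_1$. The segment of $Q_2$ does not end at $x$, for then $z=x$ would lie on both routes. So it ends in $P[y,s]$. Take it as $B_1$, and replace $P[r,z]$ by $Q_1[r,z]$.

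If $q=s$, then (I) holds. So assume $q\ne s$, whence $y\neq s$.

*Step 2.* Let $Z$ consist of the nodes of $P[r,y]$ and the interior nodes of $B_1$. Let $Q_1',Q_2'$ be the final segments of $Q_1,Q_2$ that start at their last nodes in $Z$. Let $z'$ be the first node of $P[y,s]$ on one of them; after relabelling, it lies on $Q_1'$. Define $P'$ as $P[r,z']$ followed by $Q_1'[z',s]$, and put $B_2=Q_2'$.

The path $P'[y,s]$ meets $Z$ only in $y$, so $P'$ is a route through $a$. As in Step 1, the first node $p$ of $B_2$ differs from $y$. The interior nodes of $B_2$ lie neither in $Z$ nor on $P'$. If $p$ is $r$ or an interior node of $B_1$, then $B_1[r,p]$ followed by $B_2$ gives (I) for $P'$.

Otherwise, $p\in P[r,x]\setminus\{r\}$. Let $q'$ be the first node of $P[q,s]$ that lies on $P'[y,s]$ or on $B_2$. Let $B_1'$ be $B_1$ followed by $P[q,q']$. No interior node of $B_1'$ lies on $P'$ or on $B_2$. If $q'$ lies on $B_2$, then $B_1'$ followed by $B_2[q',s]$ gives (I) for $P'$. If not, then $P'$, $B_1'$ and $B_2$ satisfy (II). □

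**Theorem 3.1** (What a set of counters reveals)

(i) *Let $w$ be a prime pair covered by a link $a$. There are at most four integral weight vectors $\ell\ge0$, depending only on $\mathscr G$, $a$ and $w$, such that for all link costs and all $K>T$, the entry $d^*_w$ is a fixed signed sum of the counts on $a$ under the tolls $K\ell$.*

(ii) *Let the link costs be constant. Two demands $d,d'$ admit the same counts on $\mathscr C$ for every $\tau\ge0$ if and only if $d^*_w=d'^*_w$ for every prime pair $w$ covered by a link of $\mathscr C$.*

*Proof* By (3.1), we may assume that only prime pairs have positive demand.

(i) Let $w=(r,s)$. If $w$ has only one route, this route has no interior node and hence is $a$. Every other prime pair has a route avoiding $a$, since otherwise $r$ or $s$ would be unavoidable for it. By Lemma 2.1, the count under $Ke^a$ is $d^*_w$.

Otherwise, take the subnetwork given by Lemma 3.2. In case (I), let $b_1$ and $b_2$ be the first and last links of $B$. In case (II), let $b_1$ be the first link of $B_1$ and $b_2$ the last link of $B_2$. So $b_1$ leaves $r$ and $b_2$ enters $s$. For $i,j\in\{0,1\}$, we build weights in three stages.

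1. Give weight $4$ to the links outside the subnetwork. Inside it, give $a$ weight $3$ in case (I) and $1$ in case (II), and give the other links weight $0$. Then add $2i$ on $b_1$ and $2j$ on $b_2$. Every route now weighs less than $H=4\alpha+1$.
2. Add $2H$ on all links leaving $r$ and $H$ on all links entering $s$.
3. Multiply all weights by $2^\alpha$, and add $2^{m-1}$ on the $m$th link, $m=1,\dots,\alpha$. This preserves strict inequalities between routes and makes all shortest routes unique.

We examine the three kinds of prime pairs.

*The pair $w$.* Stage 2 adds $3H$ to each of its routes, so we compare the weights of stage 1. Routes leaving the subnetwork weigh at least $4$. In case (I), the remaining routes are $P$ and $B$, of weights $3$ and $2i+2j$. In case (II), they are $P$, of weight $1$, and two routes avoiding $a$, of weights $2i$ and $2j$. In both cases, the shortest route contains $a$ exactly when $i=j=1$.

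*A pair whose origin is not $r$.* Being prime, it has a route that uses no link leaving $r$. After stage 2, this route weighs less than $2H$. So the shortest route uses no such link, and it does not depend on $i$.

*A pair $(r,s')$ with $s'\ne s$.* It has a route avoiding $s$, which weighs less than $3H$ after stage 2. Routes entering $s$ weigh at least $3H$. So the shortest route does not depend on $j$.

Let $v_a^{ij}$ be the count in experiment $(i,j)$. By Lemma 2.1, each pair uses only its shortest route. The last two kinds of pairs therefore cancel in the mixed difference, and

$$d_w^*=v_a^{11}-v_a^{10}-v_a^{01}+v_a^{00}.\tag{3.2}$$

(ii) Necessity follows from (i). With constant costs, $S(\tau,d)=\sum_wd^*_w\Phi_w(\tau)$, where $\Phi_w(\tau)$ is the convex hull of the incidence vectors of the cheapest routes of $w$. If no link of $\mathscr C$ covers $w$, all vectors in $\Phi_w(\tau)$ vanish on $\mathscr C$. This gives sufficiency. □

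**Corollary 3.1** (The case of a single counter)

(a) *If $a$ covers $\rho$ prime pairs, then $\rho$ experiments, chosen in advance from $\mathscr G$, $a$ and $T$, determine their reduced demands. Under the cost assumptions of Theorem 2.2, fewer do not suffice.*

(b) *With constant costs, one counter never determines the full O-D matrix.*

(c) *With constant costs, it is NP-complete to decide whether a given counter determines $d^*_w$ for a given prime pair $w$.*

*Proof* (a) In each experiment of Theorem 3.1(i), the count is a known linear form in these $\rho$ unknowns. The forms have rank $\rho$, so $\rho$ of them suffice. For the lower bound, apply Theorem 2.2 to demands supported on these pairs.

(b) If some pair is not prime, use (3.1). Otherwise, note that the link $(x,y)$ does not cover the pair $(y,x)$, and use Theorem 3.1(ii).

(c) By Theorem 3.1, the question is whether the link covers $w$, which is in NP. Given a directed graph and distinct nodes $r,x,y,s$, it is NP-complete to decide whether there are node-disjoint paths from $r$ to $x$ and from $y$ to $s$ (Fortune et al. 1980). Add the links $(x,y)$ and $(r,s)$, all links entering $r$ and all links leaving $s$. The network is now strongly connected, and $(r,s)$ is prime. This pair is covered by $(x,y)$ exactly when the two paths exist. □

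## 4 Estimation from a single link under congestion

The obstruction in Corollary 3.1(b) can disappear under congestion. Trips that never pass the counter still delay other trips, and so change the toll at which those switch to the counted link. The difficulty is that the delays caused by different pairs may cancel. We avoid this by finding tolls under which all relevant changes of cost act in the same direction.

In this section, the link costs are known and strictly increasing. The equilibrium is then unique, and we denote it by $v(\tau,d)$.

**Lemma 4.1** (A covered pair as a probe) *Let $a=(x,y)$, and let $\delta=d'-d$ vanish on all pairs covered by $a$. Let $\ell$ be positive weights on $\mathscr A\setminus\{a\}$ that are linearly independent over $\mathbb Q$. Denote the $\ell$-shortest route of an uncovered pair $w$ by $P_w$, and put $g=\sum_w\delta_w\chi(P_w)$.*

*Let $u$ be a node with $d_{xu}>0$. Let $R$ and $R'$ be $\ell$-shortest paths avoiding $a$ from $x$ to $u$ and from $y$ to $u$, where $R'$ is trivial if $u=y$. Assume that $\ell(R)>\ell(R')$, and put $z=e^a+\chi(R')-\chi(R)$. If the numbers $g_bz_b$, $b\in\mathscr A$, are not all zero and the nonzero ones have the same sign, then $v_a(\tau,d)\ne v_a(\tau,d')$ for some $\tau\ge0$.*

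*Proof* Put $\ell_a=\ell(R)-\ell(R')>0$, so that $\ell^\top z=0$. The path $R'$ avoids $x$, because it is shorter than $R$. Hence both $R$ and the link $a$ followed by $R'$ are $\ell$-shortest routes of $(x,u)$.

Let $\zeta$ be the difference of the incidence vectors of two $\ell$-shortest routes of one pair. Then $\zeta-\zeta_az$ is integral, is orthogonal to $\ell$, and vanishes at $a$. By rational independence,

$$\zeta=\zeta_az.\tag{4.1}$$

Choose $v\in V(d)$ by sending all demand along $\ell$-shortest routes, with $d_{xu}$ split equally between the two routes above. Put

$$\tau=K\ell-\big(t(v)^\top z\big)e^a,\qquad\text{so that}\qquad(\tau+t(v))^\top z=0.\tag{4.2}$$

Take $K$ so large that $\tau\ge0$ and that, at all flows in $V(d)\cup V(d')$, every $\ell$-shortest route is cheaper than every route of its pair that is not $\ell$-shortest. By (4.1) and (4.2), all $\ell$-shortest routes of a pair cost the same at $v$. Thus $v=v(\tau,d)$.

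The equilibrium $v'=v(\tau,d')$ also uses only $\ell$-shortest routes. By (4.1), $v'=v+g+\lambda z$ for some $\lambda\in\mathbb R$. Suppose that $v'_a=v_a$. Since $g_a=0$ and $z_a=1$, we get $v'=v+g$.

This flow is realized for $d'$ by keeping the route flows of all covered pairs, including the equal split of $d_{xu}$. Hence $v'\pm\varepsilon z\in V(d')$ for small $\varepsilon>0$, and the optimality of $v'$ gives $(\tau+t(v'))^\top z=0$. Subtracting (4.2), we obtain

$$\sum_{b\in\mathscr A}\big(t_b(v_b+g_b)-t_b(v_b)\big)z_b=0.$$

By strict monotonicity, each term has the sign of $g_bz_b$. This contradicts the assumption. □

**Theorem 4.1** (Recovery from one link) *Let $\mathscr G$ be two-way 2-connected with strictly increasing link costs, and let $a=(x,y)$ be either direction of any road. Let $d,d'\ge0$, with $d_{xu}>0$ for all $u\ne x$. If $v_a(\tau,d)=v_a(\tau,d')$ for all $\tau\ge0$, then $d=d'$.*

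*Proof* Number the nodes as in Sect. 2, and suppose that $\delta=d'-d\ne0$. All pairs are prime, so by Theorem 3.1(i), $\delta$ vanishes on the pairs covered by $a$.

Let $\delta_{rs}\neq0$. By (M), take a descending path from $r$ to $1$ and an ascending path from $s$ to $n$. If they were disjoint, then the first path, the link $a$ and the reverse of the second path would form a route of $(r,s)$. So they meet. It follows that

(D) *every pair in the support of $\delta$ has a descending route along roads other than the counted one.*

We apply Lemma 4.1 with weights on $\mathscr A\setminus\{a\}$ of the form $\ell^1+\varepsilon\ell^2+\varepsilon^2\ell^3$. We take $\varepsilon>0$ small, and then add a still smaller positive perturbation that makes the weights rationally independent. Shortest routes then minimize $(\ell^1,\ell^2,\ell^3)$ lexicographically. All routes below avoid $a$.

*Case 1: the support of $\delta$ contains a pair other than $(n,1)$.* Among these pairs, choose $(j,i)$ with $j-i$ maximal. By (M) and (D), there is an ascending path $R$ from $1$ to $n$ through $i$ and $j$ that avoids $a$. Let $\ell^1$ be the cordon weights $\ell^{ij}$ of (2.1). Let $\ell^2_{(u,u')}=|u-u'|$. Let $\ell^3$ be $0$ on the links of $R$ and $1$ elsewhere. The shortest routes are as follows.

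- The pair $(1,n)$ cannot use $\bar a$. Its route $R$ minimizes $\ell^1$ and $\ell^2$, and it is the only route with $\ell^3=0$. So $R$ is shortest.
- For $(n,1)$, the link $\bar a$ is shortest by (2.3).
- For $(j,i)$, consider the route formed by $R[j,n]$, $\bar a$ and $R[1,i]$. It has $\ell^1=1$, while routes avoiding $\bar a$ have $\ell^1\ge2$. Among the routes through $\bar a$, it minimizes $\ell^1$ and $\ell^2$, and it is the only one with $\ell^3=1$. So it is shortest.
- Let $(r,s)$ be any other pair in the support. By maximality, $r\ge j$ and $s\le i$ do not both hold, so $h(r)-h(s)\le1$. By (2.3), the route given by (D) minimizes $\ell^1$. It also attains the lower bound $r-s$ for $\ell^2$, which only descending routes do. So the shortest route is descending and contains no link of $R$.

Take $u=n$ in Lemma 4.1, so that $z=e^a-\chi(R)$. Then $g_bz_b=-\delta_{ji}$ on the links of $R[1,i]$ and $R[j,n]$, and $g_bz_b=0$ elsewhere. There is at least one such link, because $(j,i)\ne(n,1)$. The lemma gives a contradiction.

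*Case 2: the support of $\delta$ is $\{(n,1)\}$.* By (M), there is a descending path $P$ from $n$ to $1$ that starts with the link $b_0=(n,n-1)$. Let $\ell^1_{(u,u')}=\max\{u'-u,0\}$. Let $\ell^2$ be $0$ on $P$ and $1$ elsewhere, and let $\ell^3=0$.

The shortest route of $(n,1)$ is $P$, and that of $(n,n-1)$ is $R'=b_0$. Every route of $(1,n-1)$ has $\ell^1\ge n-2$, with equality exactly when it is ascending. So its shortest route $R$ is ascending and shares no link with $P$. Moreover, $\ell(R)>\ell(R')$ because $n\ge3$.

Take $u=n-1$ in Lemma 4.1. Then $g=\delta_{n1}\chi(P)$, and $g_bz_b\neq0$ exactly for $b=b_0$. The lemma again gives a contradiction. □

Some positivity assumption is needed. If only the pair $(y,x)$ has demand, the counter on $(x,y)$ reads zero under all tolls.

## 5 Final remarks

For positive demands on a two-way 2-connected network, the number of link counters needed is thus exactly two if the costs are constant, and exactly one if they are known and strictly increasing. In both cases, the counted road is arbitrary.

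These results require a demand that does not react to the tolls, and tolls that dominate the travel times. The cordon scheme uses only the levels $0$, $K$ and $2K$. It therefore fits a toll set $\{\varsigma\le\tau\le\kappa\}$ with $\varsigma\ge0$, as considered by Dempe and Zemkoho (2012), whenever $\kappa_b-\varsigma_b\ge2K$ for all links and $\varsigma$ is included in the link costs in (1.3). The tolls in Sects. 3 and 4 can be much larger, and Theorem 4.1 gives no bound on the number of experiments.

We have not characterized what a counter reveals about uncovered pairs in a general congested network with one-way links. The information can be partial. Take the links $(x,y)$, $(x,u)$, $(u,y)$ and $(y,x)$, each with cost $1+v_b$. The count on $(x,y)$ then depends on $d^*_{xu}$ and $d^*_{uy}$ only through their sum.
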